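# The exact threshold for verifying near-stationarity in nonconvex-concave min-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one can check that a given point of a composite nonconvex-concave min-max problem lies within distance $\delta$ of a $\delta$-directional stationary point. A verifier must accept such points and reject those that fail the same condition with $\alpha\delta$ in place of $\delta$. We find the exact threshold $\alpha_*(m)$, which depends only on the weak convexity modulus $m$. Below it, verification is NP-hard and needs exponentially many oracle calls in the dimension. For $m>0$ and $\alpha=\alpha_*(m)+\gamma$, the optimal dimension-free number of calls is $\Theta(\delta^{-1}\gamma^{-1/2})$. Even for convex problems the threshold is $\sqrt2$. It is attained by a new convex-concave certificate, and in general no test on the size of the proximal residual attains it.

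## 1. Introduction

The goal of this paper is to find the complexity of *checking* a stationarity condition for the problem
$$\min_{x\in X}\{\hat p(x):=p(x)+h(x)\},\qquad p(x):=\max_{y\in Y}\Phi(x,y).\tag{1.1}$$
Here $h$ is convex, $\Phi(x,\cdot)$ is concave, and $\Phi(\cdot,y)$ is smooth and $m$-weakly convex. Kong and Monteiro [12] compute, in $O(\delta^{-3})$ oracle calls, a point $x$ for which
$$\exists\,\hat x\in X:\qquad \|\hat x-x\|\le r,\qquad \inf_{\|d\|\le1}\hat p'(\hat x;d)\ge-\delta\tag{1.2}$$
holds with $r=\delta$. They remark that this condition is generally hard to verify, and they relate it to the proximal residual at the price of constant factors. We ask how much of that loss is unavoidable.

Call $x$ *$(r,\delta)$-stationary* if (1.2) holds. Given $0<r<R$ and $0<\delta<\Delta$, a *verifier* must accept when $x$ is $(r,\delta)$-stationary and reject when $x$ is not $(R,\Delta)$-stationary. Our first result is that tractability is decided by the sign of $\Gamma=\Gamma(r,\delta;R,\Delta)$, where
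$$\Gamma:=\min_{\substack{0\le a\le r\\0\le b\le\delta}}\Big\{\max_{0\le\ell\le R-a}\Big[(\Delta-b)\ell-\frac m2\ell^2\Big]-\sqrt{(r^2-a^2)(\delta^2-b^2)}-m(r^2-a^2)\Big\}.\tag{1.3}$$
For small tolerances, a verifier with dimension-free complexity exists if and only if $\Gamma>0$ (Theorems 6 and 10). If $\Gamma<0$, even randomized verifiers need exponentially many calls, and explicitly given instances are NP-hard (Theorems 10 and 11).

For $m=0$, the condition $\Gamma>0$ reads
$$r^2/R^2+\delta^2/\Delta^2<1.\tag{1.4}$$
For the criterion of [12], we take $r=\delta$ and $R=\Delta=\alpha\delta$. The condition then reads $\alpha>\alpha_*(m)$, where
$$\alpha_*(0)=\sqrt2,\qquad \alpha_*(m)^2=\min_{t>0}\,(m+t)(2m+t+1/t)\quad\text{for }m\ge1.\tag{1.5}$$
Thus $\alpha_*(1)=3\sqrt3/2$ and $\alpha_*(m)=\sqrt2\,m+O(1)$.

Our second result is the exact rate at which the cost grows near this threshold (Theorems 8 and 10). Table 1 gives the full picture. In it, $D_y$ bounds the diameter of $Y$ and $L_y$ is the Lipschitz constant of $\nabla_x\Phi(x,\cdot)$.

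| Factor $\alpha$ | Oracle calls for verification |
|---|---|
| $1<\alpha<\alpha_*(m)$ | $e^{\Omega(n)}$ in dimension $n$; also NP-hard |
| $\alpha=\alpha_*(m)$ | no dimension-free bound |
| $\alpha=\alpha_*(m)+\gamma$, $0<\gamma\le1$ | $\Theta\big(L_yD_y/(\delta\sqrt\gamma)\big)$ |

*Table 1. Complexity for fixed $m>0$ and small $\delta$. The upper bound is deterministic, and the lower bounds allow randomization.*

*Related works.* The cost of *finding* a nearly stationary point of (1.1) is now known. Pan, Zheng and Li [15] prove that order $\delta^{-3}$ is optimal for deterministic first-order methods on smooth instances; see also [19]. For merely Lipschitz functions, Kornowski and Shamir [13] show that no dimension-free method gets near an approximately stationary point.

The standard way to *certify* (1.2) is through the gradient of the Moreau envelope [7, 12]. We show that such a test needs $\alpha\ge2m$ for every proximal stepsize, so it misses the threshold. The closest work on testing is by Tian and So [17]. They prove hardness of testing stationarity of piecewise affine functions, and give a test for near-stationarity that succeeds within an instance-dependent radius. Their hard functions are not weakly convex, whereas ours can be convex. We know of no earlier sharp threshold for this problem. Borrowed techniques are credited where they are used.

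*Organization of the paper.* Section 2 fixes the model. Section 3 introduces the certificate. Section 4 gives the verifiers, and Section 5 gives the lower bounds. Section 6 lists what remains open. Appendix A analyzes an accelerated subroutine.

### 1.1. Notation and basic definitions

All spaces are Euclidean, and $B_R$ is the closed ball of radius $R$ about the origin. We write $s_+=\max\{s,0\}$ and $\log_1^+s=\max\{1,\log s\}$.

A function $\phi$ is *$m$-weakly convex* if $\phi+m\|\cdot\|^2/2$ is proper, lower semicontinuous and convex. Its *slope* at $z\in\operatorname{dom}\phi$ is $-\inf_{\|d\|\le1}\phi'(z;d)$. By convexity, the slope at $z$ is at most $\delta$ if and only if
$$\phi(w)\ge\phi(z)-\delta\|w-z\|-\tfrac m2\|w-z\|^2\qquad\forall w.\tag{1.6}$$

## 2. Preliminaries

This section first states the assumptions and the oracle model, and then collects some elementary facts.

### 2.1. Assumptions and the verification problem

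We use the assumptions of [12], except that $m=0$ is allowed.

- **(A0)** $h$ is proper, lower semicontinuous and convex with domain $X$. The set $Y$ is nonempty, compact and convex, with diameter at most $D_y$.
- **(A1)** $\Phi$ and $\nabla_x\Phi$ are continuous on $\Omega\times Y$ for an open set $\Omega\supseteq X$, and $\Phi(x,\cdot)$ is concave for $x\in\Omega$.
- **(A2)** $\Phi(\cdot,y)+m\|\cdot\|^2/2$ is convex on $X$, and on $X\times Y$,
$$\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|\le L_x\|x-x'\|+L_y\|y-y'\|.$$
- **(A3)** $\hat p$ is bounded below.

Here $L_x,L_y,D_y>0$ and $0\le m\le L_x$. We put $G:=L_yD_y$. Extended by $+\infty$ outside $X$, the function $\hat p$ is $m$-weakly convex. After a translation, the point to be verified is $x=0\in X$.

A verifier knows $h$, $Y$ and all constants. An *oracle call* at $(x,y)\in X\times Y$, with parameters $y_0$ and $\xi>0$, returns
$$\Phi(x,y),\qquad\nabla_x\Phi(x,y),\qquad \operatorname*{argmax}_{y'\in Y}\{\xi\Phi(x,y')-\tfrac12\|y'-y_0\|^2\}.$$
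Only these calls are counted. A randomized verifier must be correct with probability at least $2/3$, and its cost is its worst-case number of calls.

### 2.2. Basic facts

The first lemma is a standard argument of Ekeland type; compare [9].

**Lemma 1.** *Let $\phi$ be $m$-weakly convex.*

*(a) Let $S$ be compact, let $u\in S\cap\operatorname{dom}\phi$, and suppose the slope exceeds $\Delta$ on $S\cap\operatorname{dom}\phi$. Then some boundary point $z$ of $S$ satisfies $\phi(z)\le\phi(u)-\Delta\|z-u\|$.*

*(b) Let $\psi$ be $m$-weakly convex with the same domain as $\phi$, and let $|\psi-\phi|\le\varepsilon^2/2$ there. If $0$ is $(r,\delta)$-stationary for $\phi$, then it is $(r+\varepsilon,\delta+(1+m)\varepsilon)$-stationary for $\psi$.*

*Proof.* (a) Let $z$ minimize $\phi+\Delta\|\cdot-u\|$ over $S$. If $z$ were interior, its slope would be at most $\Delta$.

(b) Let $\hat x$ be as in (1.2), and minimize $\psi+(\delta+\varepsilon)\|\cdot-\hat x\|+m\|\cdot-\hat x\|^2/2$. By (1.6), this function is at least $\psi(\hat x)-\varepsilon^2+\varepsilon\|\cdot-\hat x\|$. Hence it has a minimizer within $\varepsilon$ of $\hat x$. There the slope of $\psi$ is at most $\delta+\varepsilon+m\varepsilon$. ∎

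By (1.3), $\Gamma$ is continuous and homogeneous of degree two in $(r,\delta,R,\Delta)$. It is nondecreasing in $R$, strictly increasing in $\Delta$, and nonincreasing in $m$.

For $m=0$, apply the identity $\min_{0\le a<r}(R-a)/\sqrt{r^2-a^2}=\sqrt{R^2-r^2}/r$ and its analogue in $b$. They show that $\Gamma$ has the sign of $(R^2-r^2)(\Delta^2-\delta^2)-r^2\delta^2$, which gives (1.4).

It follows that, for every $m$, the map $\alpha\mapsto\Gamma(1,1;\alpha,\alpha)$ is strictly increasing and negative on $(1,\sqrt2)$. It also tends to infinity. We define $\alpha_*(m)$ as its unique zero.

## 3. A min-max certificate

The first subsection defines a convex-concave problem whose value separates the two cases of the verification problem. The second shows that the separation is exactly $\Gamma$.

### 3.1. The certificate

Let $\mathcal P:=\{(t,\nu):t>0,\ \nu\ge2m+t\}$. For $(t,\nu)\in\mathcal P$, put $\kappa:=m+t$ and $C:=X\cap B_R$, and define
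$$K(u,z):=\hat p(u)-\hat p(z)-\frac\kappa2\|z-u\|^2+\frac\nu2\|u\|^2,\qquad F(u):=\max_{z\in C}K(u,z).\tag{3.1}$$
One player proposes a stationary point $u$ and pays for its distance from the origin. The other tries to descend from $u$.

With $\vartheta(\ell):=\Delta\ell-\kappa\ell^2/2$, define also
$$\Lambda_-:=\frac{\delta^2}{2t}+\frac{\nu r^2}2,\qquad F_0(a):=\max_{0\le s\le R}\vartheta(s-a)+\frac\nu2a^2,\qquad \Lambda_+:=\min_{0\le a\le R}F_0(a).$$

**Proposition 2.** *For every $(t,\nu)\in\mathcal P$:*

*(a) $K$ is convex in $u$ and $t$-strongly concave in $z$;*

*(b) if $0$ is $(r,\delta)$-stationary, then $\min_CF\le\Lambda_-$;*

*(c) if $0$ is not $(R,\Delta)$-stationary, then $F(u)\ge F_0(\|u\|)\ge\Lambda_+$ for every $u\in C$.*

*Proof.* Part (a) holds because $\nu-\kappa\ge m$ and $\kappa-m=t$.

For (b), take $\hat x$ from (1.2). By (1.6),
$$K(\hat x,z)\le\delta\|z-\hat x\|-\tfrac t2\|z-\hat x\|^2+\tfrac\nu2r^2\le\Lambda_-.$$

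For (c), let $a=\|u\|$ and $0\le\ell\le R-a$. Lemma 1(a), applied to the ball of radius $\ell$ about $u$, gives $z\in C$ with $K(u,z)\ge\vartheta(\ell)+\nu a^2/2$. Values $s<a$ do not contribute to $F_0(a)$, so the claim follows. ∎

### 3.2. Exactness of the certificate

For an $m$-weakly convex $\phi$, let $\Lambda_\phi(t,\nu)$ denote $\inf_u\sup_zK(u,z)$, with $\phi$ in place of $\hat p$ and with $u,z$ ranging over $\operatorname{dom}\phi$. For $d\in\operatorname{dom}\phi$, let
$$E(d,g):=\sup_z\big\{\phi(d)+\langle g,z-d\rangle-\tfrac m2\|z-d\|^2-\phi(z)\big\},$$
and let $E=+\infty$ otherwise.

**Proposition 3.** *Write $\rho=(r^2-\|d\|^2)^{1/2}$ and $\sigma=(\delta^2-\|g\|^2)^{1/2}$. Then*
$$\sup_{\mathcal P}\,(\Lambda_\phi-\Lambda_-)=\min_{\|d\|\le r,\ \|g\|\le\delta}\{E(d,g)-\rho\sigma-m\rho^2\}.\tag{3.2}$$
*If this number is nonpositive, there is an $m$-weakly convex function $\tilde\phi(z,v)$, with $v\in\mathbb R$, that equals $\phi(z)$ for $v\le0$ and for which the origin is $(r,\delta)$-stationary.*

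*Proof.* Put $q=\phi+m\|\cdot\|^2/2$. Then $E(d,g)=q(d)+q^*(g+md)-\langle g,d\rangle-m\|d\|^2$. With $\beta=1/t$, consider
$$\mathcal J(d,g;\nu,\beta)=E(d,g)-\tfrac\nu2(r^2-\|d\|^2)-\tfrac\beta2(\delta^2-\|g\|^2).$$
This function is affine in $(\nu,\beta)$ on the convex set $\{\beta>0,\ \nu\ge2m+1/\beta\}$. On that set, the quadratic form $(\nu-2m)\|d\|^2/2-\langle g,d\rangle+\beta\|g\|^2/2$ is convex. So $\mathcal J$ is convex and lower semicontinuous in $(d,g)$, and it has compact sublevel sets when $\nu>2m+1/\beta$. Under these conditions the lopsided minimax theorem [2, Section 6.2] gives $\sup\inf\mathcal J=\min\sup\mathcal J$.

By Fenchel duality,
$$\inf_g\Big\{E(d,g)+\frac{\|g\|^2}{2t}\Big\}=\sup_z\Big\{\phi(d)-\phi(z)-\frac\kappa2\|z-d\|^2\Big\}.$$
Hence $\inf_{d,g}\mathcal J=\Lambda_\phi-\Lambda_-$. The supremum over $(\nu,\beta)$ is infinite unless $\|d\|\le r$ and $\|g\|\le\delta$. In that case it equals
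$$E-m\rho^2-\inf_{t>0}\tfrac12(t\rho^2+\sigma^2/t)=E-m\rho^2-\rho\sigma.$$
This proves (3.2).

Now let $(d,g)$ attain a nonpositive minimum, and set
$$\tilde\phi(z,v)=-\tfrac m2v_+^2+\max\big\{\phi(z),\ \phi(d)+\langle g,z-d\rangle-\tfrac m2\|z-d\|^2+(\sigma+m\rho)(v-\rho)\big\}.$$
This function is $m$-weakly convex. For $v\le0$ the first entry dominates, because $E(d,g)\le(\sigma+m\rho)\rho$. At the point $(d,\rho)$, which has norm $r$, the two entries agree. So $\tilde\phi$ is touched from below there by a differentiable function whose gradient $(g,\sigma)$ has norm $\delta$. ∎

The tests $\Lambda_\phi\le\Lambda_-$ are therefore complete for each individual function. If all of them pass, one unexplored dimension can conceal a witness for (1.2).

**Corollary 4.** *It holds that $\Gamma=\max_{\mathcal P}(\Lambda_+-\Lambda_-)$.*

*Proof.* Apply (3.2) to $\phi(s)=-\Delta s$ on $[0,R]$, for which $\Lambda_\phi=\Lambda_+$. With $d=a$ and $g=-b$, the quantity $E$ is the inner maximum in (1.3), and negative $b$ are never better than $|b|$. The supremum is attained because $\Lambda_+$ is continuous and bounded, while $\Lambda_-\to\infty$ as $t\to0$ or $\nu\to\infty$. ∎

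Two consequences are worth recording. First, if $\kappa R\ge\Delta$, the choice $s=\Delta/\kappa$ gives
$$F_0(a)\ge\frac{\Delta^2}{2\kappa}+\frac m2a^2,\qquad\Lambda_+=F_0(0)=\frac{\Delta^2}{2\kappa}.\tag{3.3}$$
This always applies when $m\ge1$ and $R=\Delta$. The best $\nu$ is then $2m+t$, and Corollary 4 yields (1.5).

Second, let $x_\lambda$ be the proximal point of $x$ with stepsize $\lambda<1/m$. No test that accepts exactly when $\|x-x_\lambda\|/\lambda$ is below a cutoff can work for $\Delta<2mr$. To see this, consider functions on a long interval. The origin is $(r,\delta)$-stationary for both $2mr|s-r|$ and $-m(s-r)^2/2$. The residual is at least $2mr$ for the first function if $\lambda\le1/(2m)$, and for the second otherwise. A linear function with slope in $(\Delta,2mr)$ has a smaller residual, yet it must be rejected.

## 4. Verification above the threshold

The first subsection gives a verifier for every choice of tolerances with $\Gamma>0$. The second improves its dependence on the distance to the threshold.

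### 4.1. A basic verifier

Both verifiers use the following subroutine, which is analyzed in Appendix A. Call a function *simple* if it is a nonnegative multiple of $h$ plus a convex quadratic.

**Lemma 5.** *Fix $(t,\nu)\in\mathcal P$, $\mu\in(0,t]$ and $\tau>0$, and let $\psi$ be simple and $\mu$-strongly convex. A deterministic procedure $\mathrm{Solve}(\psi,\tau)$ returns $\bar u\in C$ and a simple function $H$ such that*
$$H\le F\ \text{ on }C,\qquad F(\bar u)+\psi(\bar u)\le\min_C(H+\psi)+\tau.\tag{4.1}$$
*Its number of oracle calls is*
$$O\Big(\frac G{\sqrt{\mu\tau}}+\Big(1+\sqrt{\frac{L_x}\mu}\Big)\log_1^+\frac{L_xR^2+GR}\tau\Big).$$

**Theorem 6.** *If $\Gamma>0$, there is a deterministic verifier whose number of oracle calls is*
$$O\Big(\frac{GR}\Gamma+\Big(1+\sqrt{\frac{L_xR^2}\Gamma}\Big)\log_1^+\frac{L_xR^2+GR}\Gamma\Big).$$

*Proof.* Take a maximizer $(t,\nu)$ in Corollary 4 and add $\mu:=\Gamma/(4R^2)$ to both entries. The pair stays in $\mathcal P$. The value $\Lambda_+$ falls by at most $\mu R^2/2$, and $\Lambda_-$ rises by at most $\mu r^2/2$. So now $\Lambda_+-\Lambda_-\ge3\Gamma/4$.

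Call $\mathrm{Solve}(\psi,\Gamma/4)$ with $\psi=\mu\|\cdot\|^2/2$, and compute $V=\min_C(H+\psi)$. If $0$ is $(r,\delta)$-stationary, Proposition 2 and (4.1) give $V\le\Lambda_-+\Gamma/8$. If $0$ is not $(R,\Delta)$-stationary, they give $V\ge\Lambda_+-\Gamma/4\ge\Lambda_-+\Gamma/2$. ∎

### 4.2. An optimal verifier near the threshold

In this subsection $m>0$, $r=\delta$ and $R=\Delta=\alpha\delta$, where $\alpha=\alpha_*(m)+\gamma$ and $0<\gamma\le1$. Implied constants depend only on $m$.

Replacing $\hat p$ by $\hat p(\delta\,\cdot)/\delta^2$ preserves $m$ and $L_x$ and replaces $G$ by $G/\delta$. We may therefore work with $\delta=1$. Fix a maximizer $(t,\nu)$ in Corollary 4 for the factor $\alpha_*$. Since $\Lambda_+$ is proportional to $\alpha^2$,
$$\zeta:=\Lambda_+-\Lambda_-=(\alpha^2/\alpha_*^2-1)\Lambda_-=\Theta(\gamma).$$

Theorem 6 gives a cost of order $1/\gamma$. To improve it, we show that the function $\Psi:=F-\Lambda_+$ grows quadratically on every instance that must be rejected.

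**Lemma 7.** *There is $c=c(m)>0$ with the following property. If $0$ is not $(R,\Delta)$-stationary, then some $u^\circ$ satisfies $\Psi(u)\ge c\|u-u^\circ\|^2$ for all $u\in C$.*

*Proof.* If $\kappa\ge1$, then (3.3) and Proposition 2(c) give the claim with $u^\circ=0$.

Assume $\kappa<1$. Then $\vartheta$ increases on $[0,\Delta/\kappa]\supset[0,R]$, so $F_0(a)=\vartheta(R-a)+\nu a^2/2$. Being a maximum of $m$-strongly convex functions, $F_0$ is $m$-strongly convex. Let $a_*$ be its minimizer, let $(u^*,z^*)$ be a saddle point of $K$ on $C\times C$, and put $u^\circ=a_*z^*/R$.

Fix $u\in C$ and write $a=\|u\|$. Proposition 2(c) gives
$$|a-a_*|^2\le2\Psi(u)/m.\tag{4.2}$$
Apply Lemma 1(a) to the intersection of $B_R$ with the ball of radius $\Delta/\kappa$ about $u$. The resulting point $z$ has $\ell:=\|z-u\|\in[R-a,\Delta/\kappa]$, and
$$K(u,z)\ge\vartheta(\ell)+\frac\nu2a^2\ge F_0(a)+\frac{\Delta-\kappa R}2(\ell-R+a).\tag{4.3}$$
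Thus $\ell-R+a=O(\Psi(u))$. If $\ell=\Delta/\kappa$, then $\Psi(u)$ is bounded below by a positive constant, and the claim holds at $u$ because $\|u-u^\circ\|\le2R$. Otherwise $\|z\|=R$, and
$$\Big\|u-\frac aRz\Big\|^2=\frac aR\big(\ell^2-(R-a)^2\big)=O(\Psi(u)).\tag{4.4}$$

Finally, $K(u,z)\ge\Lambda_+$ by (4.3), and $K(u,z^*)\ge K(u^*,z^*)\ge\Lambda_+$. The function $K(u,\cdot)$ is $t$-strongly concave with maximum $\Lambda_++\Psi(u)$. Hence $\|z-z^*\|^2\le8\Psi(u)/t$. Together with (4.2) and (4.4), this gives $\|u-u^\circ\|^2=O(\Psi(u))$. ∎

The verifier cannot rely on this growth for instances that it must accept. It therefore uses the growth only to guide the construction of a lower bound that is valid for every instance.

---

**Two-phase verifier**

**Input:** the constants $(t,\nu)$, $\zeta$ and $c$ above.

**Output:** accept or reject.

(0) Set $u_0=0$ and $\tau_j=2^{-j}cR^2$. Let $J$ be the least $j\ge0$ with $\tau_j\le\zeta/4$.

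(1) For $j=1,\dots,J$, let $u_j$ be the point returned by $\mathrm{Solve}(c\|\cdot-u_{j-1}\|^2/16,\ \tau_j)$.

(2) Set $P=c\|\cdot-u_J\|^2/20$ and $S_0=0$. Let $I$ be the least $i\ge1$ with $4^{-i}\max_{B_R}P\le\zeta/4$.

(3) For $i=0,\dots,I-1$, let $H_i$ be the function returned by $\mathrm{Solve}(4^iS_i+P/4,\ 2^i\zeta/8)$, and set $S_{i+1}=S_i+4^{-i}(H_i-\Lambda_+)$.

(4) Accept if $\min_CS_I\le-\zeta$, and reject otherwise.

---

**Theorem 8.** *The two-phase verifier is correct. In the original scale, its number of oracle calls is*
$$O\Big(\frac G{\delta\sqrt\gamma}+\sqrt{L_x}\,\Big[\log_1^+\frac{L_x+G/\delta}\gamma\Big]^2\Big).$$

*Proof.* By (4.1), we always have $S_I\le(\sum_{i<I}4^{-i})\Psi$ on $C$. If $0$ is $(r,\delta)$-stationary, then $\min_C\Psi\le-\zeta$, so the verifier accepts.

Suppose now that $0$ is not $(R,\Delta)$-stationary. Let $u^*$ minimize $\Psi$ on $C$, with value $\Psi_*\ge0$. Lemma 7 gives
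$$c\|u-u^*\|^2\le2\Psi(u)+2\Psi_*\le4\Psi(u)\qquad\forall u\in C.$$
Put $d_j=c\|u_j-u^*\|^2$. By (4.1), $\Psi(u_j)\le\Psi_*+d_{j-1}/16+\tau_j$, and so $d_j\le4\Psi_*+d_{j-1}/4+4\tau_j$. Since $d_0\le\tau_0$, induction yields $d_j\le6\Psi_*+8\tau_j$. Therefore
$$c\|u-u_J\|^2\le8\Psi(u)+2d_J\le20\Psi(u)+16\tau_J,$$
which implies
$$\Psi\ge P-\zeta/4\quad\text{on }C.\tag{4.5}$$

We claim that, on $C$,
$$S_i+4^{-i}P\ge-\eta_i,\qquad\eta_i:=\sum_{l<i}4^{-l}(\zeta/4+2^l\zeta/8).$$
This is clear for $i=0$. If it holds for $i$, then (4.5) gives $\Psi+4^iS_i+P/4\ge-\zeta/4-4^i\eta_i$. By (4.1),
$$H_i-\Lambda_++4^iS_i+P/4\ge-\zeta/4-4^i\eta_i-2^i\zeta/8.$$
Multiplying by $4^{-i}$ proves the claim for $i+1$. Since $\eta_I\le\zeta/3+\zeta/4$, we get $S_I\ge-5\zeta/6$, and the verifier rejects.

There are $O(\log_1^+(1/\gamma))$ calls to Solve, each with $\mu$ bounded below by a constant. In each phase the tolerances form a geometric sequence whose smallest term is $\Theta(\zeta)$. Summing the bounds of Lemma 5 gives the stated cost. ∎

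For fixed $m$, $L_x$ and $G$, the first term dominates for all small $\delta$, uniformly in $\gamma$.

## 5. Lower bounds

This section hides the extra dimension of Proposition 3 in two ways: as a random direction in the first subsection, and as the solution of a hard combinatorial problem in the second.

Both use the following data. Suppose that
$$R'>R,\qquad\Delta'>\delta,\qquad\Gamma(r,\delta;R',\Delta')<0.\tag{5.1}$$
By (1.3) and continuity, there are rational $a,b,\rho,\sigma\ge0$ with $a^2+\rho^2<r^2$ and $b^2+\sigma^2<\delta^2$ such that, for $\omega:=\sigma+m\rho$,
$$\chi(s):=(\Delta'-b)(s-a)-\tfrac m2(s-a)^2-\omega\rho<0\qquad\forall s\in[0,R'].\tag{5.2}$$
For a unit vector $e$, the function
$$(s,v)\mapsto-\Delta's-\tfrac m2\|v\|^2+\chi(s)+\omega\langle e,v\rangle\tag{5.3}$$
has gradient $(-b,\sigma e)$ at $(a,\rho e)$, and its last two terms cancel there.

### 5.1. Oracle lower bounds

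The construction below adds a bilinear chain of the type used in [14, 15]. As in [4, 18], it is rotated at random and flattened near zero.

**Proposition 9.** *Assume (5.1) and $G\ge3(\Delta'+mR')$.*

*(a) If $\Delta'>\Delta$, every verifier makes $e^{\Omega(n)}$ calls on some instance whose primal and dual dimensions are $n+1$.*

*(b) If $\Delta'<\Delta$, every verifier makes at least $G/(6\sqrt{\Delta^2-\Delta'^2})-1$ calls on some instance.*

*The bound in (b) also holds with $\Delta'=0$, without either assumption.*

*Proof.* *Step 1: a flattened product.* Let $\beta$ be the odd function with $\beta'(s)=\min\{1,(2-|s|)_+\}$, so that $|\beta|\le3/2$. Let $\theta(0)=\theta'(0)=0$ and $\theta''=\frac32|\beta''|$. Define
$$\varphi_1(y,s)=ys-\beta(y)\beta(s)+\theta(s)-\theta(y),\qquad\varphi(y,s)=\eta^3\varphi_1(y/\eta^2,s/\eta).$$
The function $\varphi$ has a Lipschitz gradient, and almost everywhere
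$$\varphi_{yy}\le0,\qquad0\le\varphi_{ss}\le3\eta,\qquad0\le\varphi_{ys}\le1.$$
It vanishes when $|y|\le\eta^2$ and $|s|\le\eta$. It tends to $ys$ uniformly on bounded sets as $\eta\to0$.

*Step 2: the instances.* For (b), let $k$ be the largest integer strictly below $G/(6\sqrt{\Delta^2-\Delta'^2})$. We may assume $k\ge1$. With $v,v'\in\mathbb R^n$ and $w,w'\in(\mathbb R^n)^k$, let
$$X=\{(s,v,w):0\le s\le R',\ \|v\|\le R',\ \|w\|\le R'\},$$
$$Y=\{(\lambda,v',w'):\|v'\|\le\lambda\le1,\ \|w'\|\le1\},$$
and let $h$ be the indicator of $X$.

Draw independent uniform unit vectors $e_0,e_0'\in\mathbb R^n$, and $e_i,e_i'$ in the $i$th factor of $(\mathbb R^n)^k$. Write $w_i=\langle e_i,w\rangle$, $w_i'=\langle e_i',w'\rangle$ and $w_{k+1}=0$. Define
$$\Phi_j=-\Delta's-\frac m2\|v\|^2+\lambda\chi(s)+\frac G6\Big[-\frac{w_1}{\sqrt k}+\sum_{i=1}^j\varphi(w_i',w_i-w_{i+1})\Big],$$
$$\Phi^{\rm no}=\Phi_{k-1},\qquad\Phi^{\rm yes}=\Phi_k+\omega\,\varphi(\langle e_0',v'\rangle,\langle e_0,v\rangle).$$
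For (a), delete $w,w'$ and the bracket, and read $k=0$ in the counts below. For $\Delta'=0$, delete instead $s,v,\lambda,v'$ and all terms containing them.

Both functions are concave in the dual variable. For small $\eta$, their primal curvature lies in $[-m,L_x]$. Their primal gradients are Lipschitz in the dual variable with constant at most $\max\{\Delta'+mR',G/3\}=G/3$, and $Y$ has diameter at most $3$. After rescaling the dual variable, (A0)–(A3) hold with the prescribed constants.

*Step 3: the correct answers differ.* First replace $\varphi(y,s)$ by $ys$.

For $\Phi^{\rm no}$, (5.2) shows that $\lambda=0$ is optimal. The max function decreases at rate $\Delta'$ in $s$, and at rate $G/(6k)$ along $k^{-1/2}\sum_{i\ge1}e_i$. So at every point of $X$ with norm less than $R'$, its slope is at least
$$\sqrt{\Delta'^2+(G/6k)^2}>\Delta.$$
In case (a), the slope is at least $\Delta'>\Delta$.

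For $\Phi^{\rm yes}$, the maximum of the bracket is $-w_1/\sqrt k+\|(w_i-w_{i+1})_{i\le k}\|$. This is nonnegative by Cauchy–Schwarz and vanishes at $w=0$. Hence (5.3), with $e=e_0$, touches the max function from below at $(a,\rho e_0,0)$. That point has norm less than $r$ and slope less than $\delta$. When $\Delta'=0$, the origin itself is a minimizer.

All these inequalities have slack. By Lemma 1(b), used in both directions, we can fix $\eta$, independently of $n$ and of the random vectors, so that $\Phi^{\rm no}$ must be rejected and $\Phi^{\rm yes}$ must be accepted.

*Step 4: the oracle answers agree.* Consider a verifier making $N$ calls, where $N\le k-1$ in case (b). Simulate it by answering call $j$ from $\Phi_j$. In case (a), always answer from $\Phi^{\rm no}$.

In this simulation, query $j$ is independent of $e_0$ and of $e_i$ for $i>j$. Both query $j$ and its answer are independent of $e_0'$ and of $e_i'$ for $i>j$. A uniform unit vector $e\in\mathbb R^n$ and a fixed vector $x\ne0$ satisfy
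$$\Pr(|\langle e,x\rangle|\ge\varepsilon\|x\|)\le2e^{-n\varepsilon^2/2}.$$
So, outside an event of probability $O(N(k+1))e^{-\Omega(n)}$, every omitted term vanishes in a neighborhood of each queried pair. It also vanishes near the pair formed by the primal query and the returned maximizer.

A local maximizer of a strongly concave function is its unique maximizer. Outside the exceptional event, the simulated answers are therefore the true answers for both instances. The acceptance probabilities on the two instances must differ by at least $1/3$, so this event has probability at least $1/3$. In (a), this forces $N\ge e^{\Omega(n)}$. In (b), it is impossible for large $n$, so at least $k$ calls are needed. ∎

**Theorem 10.** *Assume $G\ge4(\Delta+mR)$.*

*(a) If $\Gamma<0$, every verifier needs $e^{\Omega(n)}$ calls in dimension $n$.*

*(b) If $\Gamma=0$, no verifier has a dimension-free bound on its number of calls.*

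*(c) If $r=\delta$ and $R=\Delta=(\alpha_*(m)+\gamma)\delta$ with $0<\gamma\le1$, every verifier needs at least $c_1G/(\delta\sqrt\gamma)-1$ calls on some instance, where $c_1=c_1(m)>0$.*

*Proof.* For (a), apply Proposition 9(a) with $R'$ and $\Delta'$ slightly larger than $R$ and $\Delta$.

For (b), every $\Delta'\in(\delta,\Delta)$ satisfies (5.1) once $R'$ is close enough to $R$. Let $\Delta'\uparrow\Delta$ in Proposition 9(b).

For (c), let $(a,b)$ attain the minimum in (1.3) at $(1,1;\alpha_*,\alpha_*)$. For this pair, the inner maximum is a continuously differentiable function of $(R,\Delta)$ near $(\alpha_*,\alpha_*)$. Its derivative in $\Delta$ is the maximizing $\ell$, which is positive. So there are $c_2,\gamma_0>0$, depending only on $m$, such that
$$\alpha_*-c_2\gamma>1,\qquad\Gamma(1,1;\alpha_*+\gamma,\alpha_*-c_2\gamma)<0\qquad\text{for }0<\gamma\le\gamma_0.$$
For such $\gamma$, use Proposition 9(b) with $\Delta'=(\alpha_*-c_2\gamma)\delta$ and $R'$ slightly above $R$. Then $\Delta^2-\Delta'^2=O(\gamma\delta^2)$. For $\gamma>\gamma_0$, use it with $\Delta'=0$. ∎

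### 5.2. NP-hardness

We use the Label Cover theorem [1, 16]. For each $\varepsilon>0$ there is an alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph $(U,V,\mathcal E)$, regular on the side $V$, with maps $\pi_{ij}:\Sigma\to\Sigma$ on its edges. A labeling satisfies the edge $ij$ if $\pi_{ij}$ sends the label of $i\in U$ to the label of $j\in V$. One must distinguish the case where some labeling satisfies all edges from the case where none satisfies more than an $\varepsilon$ fraction.

The reduction passes through norm maximization over a polytope, whose inapproximability is due to Brieden [3]. The particular norm is the collision value of [8].

**Theorem 11.** *Fix a rational $m\ge0$ and tolerances with $\Gamma<0$. Verification is NP-hard even when $h$ is the indicator of a box, $Y$ is given by linear inequalities, and $\Phi$ is a rational polynomial that is affine in $y$ and at most quadratic in $x$. For $m=0$, it is NP-hard with $\Phi$ affine in each variable.*

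*Proof.* Choose rational $R'>R$ and $\Delta'>\Delta$ satisfying (5.1). Choose $\varepsilon$ with $\omega R'\sqrt\varepsilon<-\max_{[0,R']}\chi$. Given a Label Cover instance, take disjoint copies so that $|V|$ is a square.

Let $\Pi$ be the product over $i\in U$ of the probability simplices on $\Sigma$. For $y\in\Pi$ and $j\in V$, let $\mu_j(y)$ be the average over the neighbors $i$ of $j$ of the push-forward of $y_i$ under $\pi_{ij}$. Define the linear map $My=|V|^{-1/2}(\mu_j(y))_{j\in V}$.

We have $\|My\|\le1$ on $\Pi$, with equality at a labeling that satisfies all edges. In the other case, every vertex $y$ of $\Pi$ has
$$\|My\|^2\le|V|^{-1}\sum_j\|\mu_j(y)\|_\infty\le\varepsilon,$$
because the middle term is the fraction of edges satisfied by the best labels on $V$. By convexity, $\|My\|^2\le\varepsilon$ on all of $\Pi$.

Take $X=[0,R']\times[-R',R']^{V\times\Sigma}$ and $Y=\{(\lambda,y):0\le\lambda\le1,\ y\in\lambda\Pi\}$, and let
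$$\Phi=-\Delta's-\tfrac m2\|v\|^2+\lambda\chi(s)+\omega\langle My,v\rangle.$$
Then
$$p(s,v)=-\Delta's-\tfrac m2\|v\|^2+\Big(\chi(s)+\omega\max_{y\in\Pi}\langle My,v\rangle\Big)_+.$$
If all edges can be satisfied, $M\Pi$ contains a unit vector $e$. Then (5.3) touches $p$ from below at $(a,\rho e)$, so $0$ is $(r,\delta)$-stationary. In the other case, the last term vanishes on $X\cap B_{R'}$. The slope is then at least $\Delta'>\Delta$ on $X\cap B_R$. ∎

## 6. Concluding remarks

For any fixed factor above $\alpha_*(m)$, checking (1.2) costs $\Theta(\delta^{-1})$ calls, far fewer than the order $\delta^{-3}$ needed to find a point that satisfies it. Below the threshold the comparison reverses. Finding such a point stays dimension-free, while checking a given one does not.

Our verifiers treat $h$ as known and solve auxiliary convex-concave problems involving $h$ and a ball without charge. We have not optimized the number of $h$-resolvent evaluations that this requires.

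Two questions remain open. First, for $m=0$ the threshold is exact, but our bounds only place the cost near it between $\gamma^{-1/2}$ and $\gamma^{-1}$, since Lemma 7 uses $m>0$. Second, Theorem 10 requires $G\ge4(\Delta+mR)$. When $Y$ is a singleton and $L_x$ is fixed, the threshold should also depend on $L_x$.

## Appendix A

This appendix proves Lemma 5. The method combines smoothing [6] with estimate functions [11], in the spirit of the accelerated saddle-point methods of [5, 10].

*Proof of Lemma 5.* Fix $y_0\in Y$, and put $f=p+m\|\cdot\|^2/2$ and
$$f_\xi(x)=\max_{y\in Y}\Big\{\Phi(x,y)-\frac{\|y-y_0\|^2}{2\xi}\Big\}+\frac m2\|x\|^2.$$
By [12, Proposition 4 and Lemma 5], $f_\xi$ is convex on $X$, its gradient is Lipschitz with constant $L=3L_x+2\xi L_y^2$, and $0\le f-f_\xi\le D_y^2/(2\xi)$. Its value and gradient cost $O(1)$ calls.

Write $K(u,z)+\psi(u)=f(u)-f(z)+B(u,z)$, where
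$$B(u,z)=h(u)+\psi(u)+\frac{\nu-\kappa-m}2\|u\|^2+\kappa\langle u,z\rangle-h(z)-\frac t2\|z\|^2.$$
The function $B$ is known, $\mu$-strongly convex in $u$ and $\mu$-strongly concave in $z$. For $w=(u,z)$ and $w'=(u',z')$ in $C\times C$, set
$$\mathbf f_\xi(w)=f_\xi(u)+f_\xi(z),\qquad Q(w',w)=B(u',z)-B(u,z').$$
Then $Q$ is convex in $w'$ and $\mu$-strongly concave in $w$, and $Q(w,w)=0$.

*One step.* The method maintains a point $\bar w$ and a $\mu$-strongly convex function $\mathcal M$ on $C\times C$, separable in $u$ and $z$, with minimizer $w$. Define the error $\epsilon=\mathbf f_\xi(\bar w)-\min\mathcal M$.

Given $\theta\in(0,1]$, let $l$ be the linearization of $\mathbf f_\xi$ at $\tilde w=(1-\theta)\bar w+\theta w$. Write $(1-\theta)\mathcal M+\theta l=\mathcal M_1(u)+\mathcal M_2(z)$. Let $w^+$ be the saddle point on $C\times C$ of the known function $\mathcal M_1(u)-\mathcal M_2(z)+\theta B(u,z)$, and set
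$$\mathcal M^+=(1-\theta)\mathcal M+\theta\,[\,l-Q(w^+,\cdot)\,],\qquad\bar w^+=(1-\theta)\bar w+\theta w^+.$$
The saddle-point property says that $w^+$ minimizes $\mathcal M^+$.

Take $\theta=1/(1+\sqrt{L/\mu})$, so that $(1-\theta)\mu\ge\theta^2L$. Then
$$\begin{aligned}\min\mathcal M^+&=(1-\theta)\mathcal M(w^+)+\theta l(w^+)\\&\ge(1-\theta)\big[l(\bar w)-\epsilon+\tfrac\mu2\|w^+-w\|^2\big]+\theta l(w^+)\\&\ge l(\bar w^+)+\tfrac L2\|\bar w^+-\tilde w\|^2-(1-\theta)\epsilon\\&\ge\mathbf f_\xi(\bar w^+)-(1-\theta)\epsilon.\end{aligned}$$
Thus $\epsilon^+\le(1-\theta)\epsilon$.

*Continuation.* Put $\epsilon_j=2^{-j}(6L_xR^2+2GR)$ and $\xi_j=D_y^2/\epsilon_j$, so that $L_j=3L_x+2G^2/\epsilon_j$. Initialize by one step with $\xi=\xi_0$, $\theta=1$ and $\tilde w=0$. This gives $\epsilon\le L_0R^2\le\epsilon_0$.

If $\epsilon\le\epsilon_j$, then switching from $\xi_j$ to $\xi_{j+1}$ leaves $\epsilon\le2\epsilon_j=4\epsilon_{j+1}$. Another $\lceil2/\theta\rceil$ steps restore $\epsilon\le\epsilon_{j+1}$. Stop at the first $j$ with $\epsilon_j\le\tau/2$. Stage $j$ uses $O(1+\sqrt{L_x/\mu}+G/\sqrt{\mu\epsilon_j})$ calls, and summing gives the stated bound.

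*Output.* Let $\bar w=(\bar u,\bar z)$ and $\xi=\xi_j$ be the final values. By convexity of $Q$ in its first argument,
$$\mathcal M(u,z)\le l_1(u)+l_2(z)-Q(\bar w,(u,z)),$$
where $l_1,l_2\le f$ are the averaged linearizations. Return $\bar u$ and the simple function
$$H(u)=l_1(u)-f_\xi(\bar z)-\epsilon_j/2+B(u,\bar z)-\psi(u).$$
Since $f(\bar z)\le f_\xi(\bar z)+\epsilon_j/2$, we have $H\le K(\cdot,\bar z)\le F$ on $C$. The bound $\epsilon\le\epsilon_j$ gives, for all $u,z\in C$,
$$f_\xi(\bar u)+f_\xi(\bar z)-\epsilon_j\le l_1(u)+f(z)-B(\bar u,z)+B(u,\bar z).$$
Using $f(\bar u)\le f_\xi(\bar u)+\epsilon_j/2$ and rearranging, we obtain
$$K(\bar u,z)+\psi(\bar u)\le H(u)+\psi(u)+2\epsilon_j.$$
Maximizing over $z$ and minimizing over $u$ proves (4.1). ∎
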